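# On the Stein Effect Under Density Power Divergence Loss and Under Every Concave Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shrinkage estimation of a $d$-variate normal mean with known variance, together with the associated predictive densities. Baranchik estimators with a monotone shrinkage function below $2(d-2)$ are known to improve on the usual estimator under density power divergence (DPD) loss. We prove that the improvement holds simultaneously under all nondecreasing concave functions of the squared error, and for all estimators satisfying Stein's superharmonic condition. No symmetry, monotonicity or smoothness of the estimator is assumed, every $d\ge 3$ is allowed, and the shrinkage constant is not reduced. We also show that the hypotheses are sharp. The proof rests on an isoperimetric inequality for the Gaussian measure whose extremal sets are the centered balls.

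**Key words:** minimaxity; Stein phenomenon; density power divergence; concave loss; superharmonic functions; Baranchik estimators; Gaussian isoperimetry.

**AMS 2010 Mathematics Subject Classification:** Primary 62C20, 62C15; secondary 60E15, 49Q20.

**Résumé.** Pour une moyenne gaussienne de dimension au moins trois, à variance connue, nous montrons que la condition de surharmonicité de Stein garantit la minimaxité sous toute fonction concave croissante de l'erreur quadratique, en particulier sous la perte DPD. La preuve repose sur une inégalité isopérimétrique gaussienne dont les ensembles extrémaux sont les boules centrées.

## 1. Introduction

Let $d\ge3$, and let $X$ and $Y$ be independent with

$$X\sim N_d(\theta,v_xI_d),\qquad Y\sim N_d(\theta,v_yI_d).\tag{1}$$

The variances are known and $\theta\in\mathbb R^d$ is unknown. After observing $X$, we wish to estimate either $\theta$ or the density $q$ of $Y$. A density estimate $\hat q$ is assessed by the DPD loss of Basu *et al* (1998),

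$$D_\alpha(q,\hat q)=\int\Big(\hat q^{\,1+\alpha}-\frac{1+\alpha}{\alpha}\,\hat q^{\,\alpha}q+\frac1\alpha\,q^{1+\alpha}\Big)dy,\qquad \alpha>0.\tag{2}$$

When $\hat q$ is normal with mean $\hat\theta$ and a fixed variance, (2) is equivalent to a reflected normal loss $1-\exp(-\|\hat\theta-\theta\|^2/2\gamma)$. Ommane and Ouassou (2019, Theorem 6) showed that under this loss $X$ is dominated by the Baranchik estimator

$$\Big(1-\frac{\tau(Z)}{Z}\Big)X,\qquad Z=\frac{\|X\|^2}{v_x},\tag{3}$$

whenever $\tau$ is differentiable and nondecreasing with $0<\tau<2(d-2)$. The same condition had been obtained under divergence loss by Ghosh *et al* (2008). Both proofs use the spherical symmetry of (3) and the exponential form of the loss.

Much more is known under quadratic loss. Stein (1981) proved, under regularity conditions, that

$$\hat\theta_u(X)=X+2v_x\nabla\log u(X)\tag{4}$$

is minimax whenever $u$ is positive and superharmonic. This class contains (3), as well as many Bayes, multiple shrinkage and matrix shrinkage estimators.

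The existing ways of passing from quadratic loss to a concave function of it bound the loss by a tangent line, and they permit less shrinkage. Brandwein and Strawderman (1980, 1991) treat spherically symmetric models with $d\ge4$, and their shrinkage constant depends on the loss. Kubokawa *et al* (2017) follow this route for integrated absolute error. For reflected normal loss, Kubokawa *et al* (2015) show that dominance under quadratic loss at the smaller variance $\gamma v_x/(\gamma+v_x)$ is sufficient. This covers (4) once the factor $2$ is replaced by $2\gamma/(\gamma+v_x)$, which tends to zero with $\gamma$. On the negative side, Brown and Hwang (1989) proved that no estimator improves on $X$ simultaneously under all nondecreasing functions of $\|\hat\theta-\theta\|$.

Our main result, Theorem 2, is that no reduction is needed for concave losses. For **every** positive superharmonic $u$ and **every** continuous nondecreasing concave $L$,

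$$E_\theta L\big(\|\hat\theta_u(X)-\theta\|^2\big)\le E_\theta L\big(\|X-\theta\|^2\big)\qquad\text{for all }\theta.$$

For DPD loss and nonconstant $u$, the inequality is strict at every $\theta$. This contains Theorems 6, 7 and 8 of Ommane and Ouassou (2019). As far as we know, the statement for all concave losses is new even for the James–Stein estimator, and the statement for all superharmonic $u$ is new even for a single DPD loss. We do not treat unknown variances.

**Remark 1.** Several of the techniques are borrowed. The comparison along level sets in Section 4 follows the method of Talenti (1976). The isoperimetric inequality that it requires (Theorem 1) appears to be new. We prove it through the second variation at a minimizer, as McGonagle and Ross (2015) and Barchiesi *et al* (2017) did for the usual Gaussian isoperimetric problem. Testing with a unit normal displacement is classical, see Bavard and Pansu (1986), and the cutoff near singular points is that of Sternberg and Zumbrun (1999).

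## 2. Preliminary results

### 2.1. Concave losses

Let $\mathcal L$ be the class of continuous nondecreasing concave functions on $[0,\infty)$, and write $\mathcal R_L(\theta,\hat\theta)=E_\theta L(\|\hat\theta-\theta\|^2)$. We first recall why the DPD loss leads to this class.

**Lemma 1.** *Let $\hat q$ be the $N_d(a,wI_d)$ density. Then*

$$D_\alpha(q,\hat q)=C_1-C_2\exp\Big(-\frac{\|a-\theta\|^2}{2\gamma}\Big),\qquad \gamma=v_y+\frac w\alpha,$$

*where $C_1$ and $C_2>0$ do not depend on $(a,\theta)$. The same form holds for $D_\alpha(\hat q,q)$, with $\gamma=w+v_y/\alpha$.*

*Proof.* Only the middle term of (2) depends on $(a,\theta)$. Completing the square gives

$$\int\hat q^{\,\alpha}q\,dy=(2\pi w)^{-d\alpha/2}\Big(1+\frac{\alpha v_y}{w}\Big)^{-d/2}\exp\Big(-\frac{\|a-\theta\|^2}{2(v_y+w/\alpha)}\Big).$$

Interchanging the two densities gives the second claim. ∎

Every $L\in\mathcal L$ is a mixture of truncated quadratic losses. Indeed, with $\beta=L'(\infty)\ge0$ and the nonnegative measure $\lambda=-L''$, integrating twice gives

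$$L(s)=L(0)+\beta s+\int_{(0,\infty)}\min(s,c)\,\lambda(dc).\tag{5}$$

**Remark 2.** The benchmark procedures are minimax, by the standard argument. Under the prior $N_d(0,nI_d)$ the posterior variance is $v_n=nv_x/(n+v_x)$. By Anderson's lemma the Bayes risk for $L\in\mathcal L$ is $EL(v_n\chi^2_d)$, which tends to the constant risk of $X$.

Under (2), pointwise minimization shows that the Bayes rule is the posterior mean $\bar q$ of $q$, a normal density with variance $v_y+v_n$. Its Bayes risk is $\alpha^{-1}\int(q^{1+\alpha}-\bar q^{\,1+\alpha})dy$, which tends to the constant risk of $N_d(X,(v_x+v_y)I_d)$.

### 2.2. Superharmonic functions

Let $\mathcal U$ be the class of superharmonic functions $u:\mathbb R^d\to(0,\infty]$. Thus $u$ is lower semicontinuous, is not identically infinite, and is at least as large as its mean over any sphere about the given point. Such a function is locally integrable. The next lemma shows that (4) is defined almost everywhere, and gives Stein's differential inequality in weak form.

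**Lemma 2.** *Let $u\in\mathcal U$ and $f=2\log u$. Then $u(x)\ge c_0(1+\|x\|)^{2-d}$ for some $c_0>0$, and $f\in W^{1,2}_{\rm loc}$. Moreover,*

$$\int\zeta\,\|\nabla f\|^2dx\le2\int\nabla f\cdot\nabla\zeta\,dx\tag{6}$$

*for every bounded, compactly supported $\zeta\ge0$ in $W^{1,2}$.*

*Proof.* Let $c_0>0$ be the minimum of $u$ on the closed unit ball. The minimum principle gives $u\ge c_0\|x\|^{2-d}$ outside that ball, which proves the lower bound.

The mollifications $u_k$ of $u$ are smooth and superharmonic. They are locally bounded away from zero, uniformly in $k$, and converge to $u$ in $L^1_{\rm loc}$. Since $\log(1+s)\le\sqrt s$ for $s\ge0$, the functions $f_k=2\log u_k$ converge to $f$ in $L^2_{\rm loc}$. Also

$$2\Delta f_k+\|\nabla f_k\|^2=4\Delta u_k/u_k\le0,$$

so $f_k$ satisfies (6). Taking $\zeta=\eta^2$ with $\eta\in C_c^\infty$ gives $\int\eta^2\|\nabla f_k\|^2\le16\int\|\nabla\eta\|^2$. Hence $f\in W^{1,2}_{\rm loc}$ and $\nabla f_k\to\nabla f$ weakly in $L^2_{\rm loc}$. Under this convergence the right side of (6) is continuous and the left side is lower semicontinuous. ∎

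## 3. An isoperimetric result

Let $\phi$ be the $N_d(0,I_d)$ density and $d\mu=\phi\,dx$. For a Borel set $S$, define

$$V(S)=\mu(S),\qquad M(S)=\int_S\|x\|^2d\mu,\qquad P(S)=\int_{\partial^*S}\phi\,d\mathcal H^{d-1}.$$

Here $\partial^*S$ is the reduced boundary, and $P(S)=\infty$ if $S$ does not have locally finite perimeter; see Maggi (2012). Sets that differ by a null set are identified.

Let $V_0(R)$, $M_0(R)$ and $P_0(R)$ be the values of these functionals at the centered ball $B_R$. Polar coordinates and the divergence theorem give

$$V_0'=P_0,\qquad M_0'=R^2P_0,\qquad P_0'=h_0P_0,\qquad RP_0+M_0=dV_0,\tag{7}$$

where $h_0=(d-1)/R-R$.

If $0<V(S)<1$, define $R=R(S)$ by $V_0(R)=V(S)$, and put

$$\begin{aligned}\mathcal F(S)&=2R\,\{P(S)-P_0(R)\}+M(S)-M_0(R)\\&=2R\,P(S)+M(S)+M_0(R)-2d\,V(S).\end{aligned}\tag{8}$$

For a null set we put $R(S)=0$ and $\mathcal F(S)=0$.

Among sets of given measure, the ball minimizes $M$, whereas half-spaces minimize $P$. The next theorem shows that the ball minimizes the combination $2RP+M$.

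**Theorem 1.** *If $0<V(S)<1$, then $\mathcal F(S)\ge0$, with equality if and only if $S$ is a centered ball.*

*Proof.* See the Appendix (Section 6).

## 4. The Stein effect under concave loss, when the dimension is at least 3

### 4.1. The Stein effect for the class of dominators $X+2v_x\nabla\log u(X)$

Suppose for the moment that $\theta=0$ and $v_x=1$. The estimation error of (4) is then a gradient:

$$\hat\theta_u(x)=\nabla\Psi(x),\qquad \Psi(x)=\tfrac12\|x\|^2+f(x),\qquad f=2\log u.$$

By Lemma 2, $\Psi$ belongs to $W^{1,2}_{\rm loc}$, is bounded below, and tends to infinity with $\|x\|$. Its sublevel sets $S_t=\{\Psi<t\}$ are therefore bounded. Put

$$J(t)=\int_{S_t}\|\nabla\Psi\|^2d\mu,\qquad K(t)=M_0\big(R(S_t)\big).$$

Thus $J(t)$ is the squared error of $\hat\theta_u$ integrated over $S_t$, and $K(t)$ is the squared error of $X$ integrated over the centered ball of the same probability.

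**Proposition 1.** *For every real $t$,*

$$J(t)+\int_{-\infty}^te^{s-t}\,\mathcal F(S_s)\,ds\le K(t).\tag{9}$$

*Proof.* Write $V$, $M$, $P$ and $R$ for the values at $S_t$, regarded as functions of $t$. The coarea formula states that

$$\int_{S_b\setminus S_a}\|\nabla\Psi\|\,d\mu=\int_a^bP(t)\,dt,\qquad a<b.\tag{10}$$

In particular, $\nabla\Psi=0$ almost everywhere on $\Psi^{-1}(N)$ for each null set $N\subset\mathbb R$. Hence $J$ is locally absolutely continuous.

The functions $V$ and $K$ are nondecreasing, and (7) gives $K'=R^2V'$ almost everywhere. By the Cauchy–Schwarz inequality, the square of (10) is at most $\{J(b)-J(a)\}\{V(b)-V(a)\}$. Letting $b\downarrow a$ gives $P^2\le J'V'$ almost everywhere, and so

$$2RP\le J'+R^2V'=J'+K'\quad\text{a.e.}\tag{11}$$

Now fix $t$ and $\varepsilon>0$. Let $\chi(s)=\min\{1,(t+\varepsilon-s)_+/\varepsilon\}$, and apply (6) with $\zeta=\chi(\Psi)\phi$. We have

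$$\nabla f=\nabla\Psi-x,\qquad \nabla\zeta=\{\chi'(\Psi)\nabla\Psi-\chi(\Psi)x\}\phi,\qquad -\int x\cdot\nabla\zeta\,dx=d\int\zeta\,dx.$$

The terms in $\chi(\Psi)\,x\cdot\nabla\Psi$ on the two sides of (6) cancel, leaving

$$\int\chi(\Psi)\big(\|\nabla\Psi\|^2+\|x\|^2-2d\big)d\mu\le2\int\chi'(\Psi)\|\nabla\Psi\|^2d\mu=-2\,\frac{J(t+\varepsilon)-J(t)}{\varepsilon}.$$

For almost every $t$, the derivative $J'(t)$ exists and $\mu(\Psi=t)=0$. Letting $\varepsilon\downarrow0$ at such a point gives

$$2J'+J+M\le2dV.\tag{12}$$

Using (12), (8) and (11) in that order, we obtain

$$2J'+J-K\le2dV-M-K=2RP-\mathcal F(S_t)\le J'+K'-\mathcal F(S_t).$$

That is, $(e^tJ)'+e^t\mathcal F(S_t)\le(e^tK)'$ almost everywhere. Both $J$ and $K$ vanish for $t\le\inf\Psi$. The function $e^tJ$ is locally absolutely continuous. The function $e^tK$ is nondecreasing, so it is at least the integral of its derivative. Integration gives (9). ∎

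We can now prove the main result.

**Theorem 2.** *Under the model (1) with $d\ge3$, let $u\in\mathcal U$ and $L\in\mathcal L$. Then:*

1. *$\mathcal R_L(\theta,\hat\theta_u)\le\mathcal R_L(\theta,X)$ for every $\theta$, so that $\hat\theta_u$ is minimax.*
2. *The inequality is strict at $\theta$ if, for some $\rho>0$, the function $u$ is not constant on $\{x:\|x-\theta\|<\rho\}$ and $L$ is not affine on $[\rho^2,\infty)$.*

*In particular, if $u$ is not constant, then $\hat\theta_u$ dominates $X$ under every $L\in\mathcal L$ that is not affine. If $L$ is moreover strictly concave, the risk is strictly smaller at every $\theta$.*

*Proof.* Replacing $u(x)$ by $u(\theta+\sqrt{v_x}\,x)$ and $L(s)$ by $L(v_xs)$, we may assume $\theta=0$ and $v_x=1$.

*Truncated quadratic loss.* Fix $c>0$. Choose $t$ such that

$$\mu(\Psi<t)\le V_0(\sqrt c)\le\mu(\Psi\le t).$$

Since $\mu$ has no atoms, there is a Borel set $G$ with $\{\Psi<t\}\subset G\subset\{\Psi\le t\}$ and $\mu(G)=V_0(\sqrt c)$. On $\{\Psi=t\}$ we have $\nabla\Psi=0$ almost everywhere. Proposition 1 and Theorem 1 therefore give

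$$\int_G\|\nabla\Psi\|^2d\mu=J(t)\le K(t)\le M_0(\sqrt c).\tag{13}$$

Consequently,

$$\begin{aligned}\int\min(\|\nabla\Psi\|^2,c)\,d\mu&\le\int_G\|\nabla\Psi\|^2d\mu+c\{1-\mu(G)\}\\&\le M_0(\sqrt c)+c\{1-V_0(\sqrt c)\}=\int\min(\|x\|^2,c)\,d\mu.\end{aligned}\tag{14}$$

*The case of equality.* Suppose the two ends of (14) are equal. Then equality holds throughout (13). Hence $R(S_t)=\sqrt c$ and, by (9), $\mathcal F(S_s)=0$ for almost every $s<t$. By Theorem 1, each of these sets $S_s$ is null or a centered ball. It follows that $S_t=B_{\sqrt c}$, and that on this ball $\Psi$ agrees almost everywhere with a nondecreasing function of $\|x\|$.

On this ball we can thus write $f(x)=f_0(\|x\|)$ almost everywhere, with $f_0$ locally absolutely continuous on $(0,\sqrt c)$ and $r+f_0'(r)\ge0$. The spherical means of a superharmonic function do not increase with the radius, so $f_0'\le0$. Therefore

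$$0\le\|\nabla\Psi(x)\|=\|x\|+f_0'(\|x\|)\le\|x\|\quad\text{a.e. on }B_{\sqrt c}.$$

The equality $J(t)=M_0(\sqrt c)$ now forces $f_0'=0$. A superharmonic function that is almost everywhere constant on an open ball is constant there. Hence (14) is strict unless $u$ is constant on $B_{\sqrt c}$.

*General loss.* Letting $c\to\infty$ in (14) gives the comparison for $L(s)=s$. Part 1 then follows from (5), Tonelli's theorem and Remark 2.

Under the hypothesis of part 2, inequality (14) is strict for every $c>\rho^2$, and $\lambda((\rho^2,\infty))>0$. Since $\mathcal R_L(0,X)$ is finite, the integrated inequality is strict.

Finally, a function $L$ that is not affine fails to be affine on $[\rho^2,\infty)$ for some $\rho>0$, and a nonconstant $u$ is nonconstant on some ball of that radius. If $L$ is strictly concave, every $\rho$ may be used, so part 2 applies at every $\theta$. ∎

The predictive statement follows at once.

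**Corollary 1.** *Let $u\in\mathcal U$ be nonconstant. For all $\alpha,v_x,v_y,w>0$, the density $N_d(\hat\theta_u(X),wI_d)$ has strictly smaller DPD risk than $N_d(X,wI_d)$ at every $\theta$. This holds for either order of the arguments in (2). For $w=v_x+v_y$, the improved density is minimax under (2).*

*Proof.* By Lemma 1, the loss is a strictly concave increasing function of the squared error. Apply Theorem 2 and Remark 2. ∎

**Remark 3.** The choices $w=v_y$ and $w=v_y+\alpha v_x$ give the plug-in density and the predictive benchmark of Ommane and Ouassou (2019). The center $\hat\theta_u$ does not depend on $\alpha$, $v_y$ or $w$.

The same center is strictly better than $X$ at every $\theta$ under $\|\hat\theta-\theta\|^p$ for $0<p<2$. It is also strictly better under the integrated absolute error of the plug-in density, which equals $4\Phi\big(\|\hat\theta-\theta\|/(2\sqrt{v_y})\big)-2$, with $\Phi$ the standard normal distribution function.

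**Example 1. *Posterior means.*** If a prior has finite marginal density $m$, its posterior mean is $X+v_x\nabla\log m(X)$. This is (4) with $u=\sqrt m$. Theorem 2 therefore applies whenever $\sqrt m$ is superharmonic. This covers all superharmonic priors, and the proper priors constructed by Fourdrinier *et al* (1998).

**Example 2. *Multiple shrinkage.*** If $m_1,\dots,m_n\in\mathcal U$ and $a_1,\dots,a_n>0$, then $(\sum a_jm_j)^{1/2}\in\mathcal U$. Hence the estimators of George (1986), which shrink adaptively toward several targets, are minimax under every $L\in\mathcal L$.

**Example 3. *Matrix means.*** Let $X$ be an $n\times k$ matrix with $n\ge k+2$, so that $d=nk$. The function $\det(X^tX)^{-(n-k-1)/2}$ is superharmonic; see Matsuda and Komaki (2015). Taking $u$ to be its square root gives the estimator $X\{I_k-(n-k-1)v_x(X^tX)^{-1}\}$ of Efron and Morris (1972). This estimator is therefore minimax under every $L\in\mathcal L$.

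### 4.2. Application to Baranchik and generalized Lindley estimators

Let $\Pi$ be an orthogonal projection of rank $k\ge3$, and put

$$\hat\theta_{\tau,\Pi}(X)=X-\frac{\tau(Z_\Pi)}{Z_\Pi}\,\Pi X,\qquad Z_\Pi=\frac{\|\Pi X\|^2}{v_x}.$$

The choice $\Pi=I_d$ gives (3). The choice $\Pi X=X-\bar X\mathbf 1_d$ gives the generalized Lindley estimator, with $k=d-1$. The residual projection of a regression of rank $n$ gives shrinkage toward a regression surface, with $k=d-n$. These are the settings of Theorems 6, 7 and 8 of Ommane and Ouassou (2019).

**Theorem 3.** *Let $\tau$ be nondecreasing on $(0,\infty)$ and not identically zero, with $0\le\tau\le2(k-2)$. Then $\hat\theta_{\tau,\Pi}=\hat\theta_u$ almost everywhere for a nonconstant $u\in\mathcal U$, so that Theorem 2 and Corollary 1 apply. If $\tau>0$, the risk is strictly smaller than that of $X$ at every $\theta$, for every $L\in\mathcal L$ that is not affine.*

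*Proof.* Put

$$U(r)=\exp\Big(-\frac12\int_1^r\frac{\tau(s^2)}{s}\,ds\Big),\qquad u(x)=U\big(\|\Pi x\|/\sqrt{v_x}\big),$$

with $U(0)=U(0+)$. Differentiation gives $\hat\theta_u=\hat\theta_{\tau,\Pi}$ almost everywhere.

Since $\tau\le2(k-2)$, the function $r^{k-2}U(r)$ is nondecreasing. Hence

$$-r^{k-1}U'(r)=\tfrac12\,\tau(r^2)\,r^{k-2}U(r)$$

is nonnegative and nondecreasing. This means that $U$ is a nondecreasing concave function of $r^{2-k}$. As $\|\Pi x\|^{2-k}$ is superharmonic on $\mathbb R^d$, so is $u$. If $\tau>0$, then $u$ is constant on no ball, and the last claim follows from part 2 of Theorem 2. ∎

## 5. Sharpness of the findings

We first show that the superharmonic condition is necessary, if a single function is to serve at all noise levels.

**Proposition 2.** *Let $f\in C^2(\mathbb R^d)$ and $\hat\theta=X+v_x\nabla f(X)$. The following are equivalent:*

1. *$e^{f/2}$ is superharmonic;*
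2. *$\hat\theta$ is minimax for every $v_x>0$ and every $L\in\mathcal L$;*
3. *$\hat\theta$ is minimax for every $v_x>0$ and every reflected normal loss.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Assume 3. Since $2\gamma(1-e^{-s/2\gamma})\uparrow s$ as $\gamma\to\infty$, we have $E_\theta\|\hat\theta-\theta\|^2\le E_\theta\|X-\theta\|^2$.

Fix $\theta$, and take $\eta\in C_c^\infty$ with $0\le\eta\le1$ and $\eta=1$ near $\theta$. By Stein's identity,

$$\begin{aligned}v_x^2\,E_\theta\big[2\operatorname{div}(\eta\nabla f)+\eta\|\nabla f\|^2\big]&=E_\theta\big[\eta\,(\|\hat\theta-\theta\|^2-\|X-\theta\|^2)\big]\\&\le E_\theta\big[(1-\eta)\|X-\theta\|^2\big].\end{aligned}$$

The last term is $o(v_x^2)$ as $v_x\to0$. Hence $2\Delta f(\theta)+\|\nabla f(\theta)\|^2\le0$, which is statement 1. ∎

The constant $2(d-2)$ in Theorem 3 (with $\Pi=I_d$) cannot be increased. Indeed, for constant $\tau=a$, the quadratic risk of (3) is

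$$v_x\big[d-a\{2(d-2)-a\}\,E_\theta Z^{-1}\big].\tag{15}$$

The boundary value of $a$ also shows that, among power losses, concavity is exactly the right condition.

**Proposition 3.** *Let $p>0$. The estimators $\hat\theta_u$, $u\in\mathcal U$, are all minimax under $\|\hat\theta-\theta\|^p$ if and only if $p\le2$.*

*Proof.* Sufficiency follows from Theorem 2. Let $p>2$, and let $\hat\theta$ be (3) with $\tau=2(d-2)$. By (15), $\|\hat\theta-\theta\|^2$ and $\|X-\theta\|^2$ have the same mean. Since $(s-c)_+=s-\min(s,c)$, Theorem 3 gives

$$E_\theta(\|\hat\theta-\theta\|^2-c)_+>E_\theta(\|X-\theta\|^2-c)_+\qquad\text{for all }c>0.$$

Integrating against $\frac p2(\frac p2-1)c^{p/2-2}\,dc$ yields $E_\theta\|\hat\theta-\theta\|^p>E_\theta\|X-\theta\|^p$. ∎

Finally, under quadratic loss Stein's inequality $2\operatorname{div}g+\|g\|^2\le0$ is sufficient for a general vector field $g$. Under concave loss, the assumption that $g$ is a gradient cannot be dropped.

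**Proposition 4.** *Let $v_x=1$. There is a smooth bounded field $g$ with $2\operatorname{div}g+\|g\|^2<0$ everywhere, such that $X+g(X)$ is not minimax under reflected normal loss when $\gamma$ is small.*

*Proof.* Let $Qx=(-x_2,x_1,0,\dots,0)$. Let $\eta$ be smooth, with $\eta(0)=1$ and $\eta=0$ on $[1,\infty)$. Put $g=g_0+g_1$, where

$$g_0(x)=-\frac{\varepsilon x}{1+\|x\|^2},\qquad g_1(x)=a\,\eta(\|x\|^2/\delta^2)\,Qx.$$

For $0<\varepsilon<1/2$, direct calculation gives $2\operatorname{div}g_0+\|g_0\|^2<0$ and $\|Dg_0\|\le\varepsilon$ in operator norm. The field $g_1$ is divergence free and vanishes outside $B_\delta$. It satisfies $\|g_1\|\le Ca\delta$ and $\|Dg_1\|\le Ca$, with $C$ depending only on $\eta$.

Choose $a>0$ with $Ca<1/2$. Then choose $\varepsilon$ so small that

$$j=\det(I_d+Dg(0))=(1-\varepsilon)^{d-2}\{(1-\varepsilon)^2+a^2\}>1.$$

Lastly, choose $\delta$ so small that $2\operatorname{div}g+\|g\|^2<0$ everywhere.

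Since $\sup\|Dg\|<1$, the map $x\mapsto x+g(x)$ is a diffeomorphism, and it fixes $0$. At $\theta=0$, the estimator therefore has a bounded continuous density, equal to $\phi(0)/j$ at the origin. As $\gamma\to0$,

$$(2\pi\gamma)^{-d/2}E_0\,e^{-\|X+g(X)\|^2/2\gamma}\to\phi(0)/j,$$

whereas the corresponding limit for $X$ is $\phi(0)$. So $X+g(X)$ has the larger risk at $0$ for small $\gamma$. ∎

## 6. Appendix

We first prove a weaker inequality than Theorem 1.

**Lemma 3.** *If $0<V(S)<1$ and $R=R(S)$, then $R\,P(S)+M(S)\ge d\,V(S)$.*

*Proof.* Suppose first that $S$ is bounded and open, with smooth boundary and outer normal $\nu$. The measure $\mu$ is log-concave (Prékopa, 1973), so

$$\mu\big((1-t)S+tB_R\big)\ge\mu(S)^{1-t}\mu(B_R)^t=\mu(S),\qquad0<t<1.$$

For small $t$, the boundary of the set on the left is $\{(1-t)x+tR\nu(x):x\in\partial S\}$. Differentiating at $t=0$ and using the divergence theorem,

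$$0\le\int_{\partial S}(R-x\cdot\nu)\,\phi\,d\mathcal H^{d-1}=R\,P(S)-\{d\,V(S)-M(S)\}.$$

For a general set with $P(S)<\infty$, intersect with large balls and then approximate by smooth sets (Maggi, 2012, Theorem 13.8). The quantities $V$, $M$, $P$ and $R$ all converge. ∎

**Proof of Theorem 1.** Centered balls have $\mathcal F=0$. It suffices to show that $\mathcal F$ attains its infimum over the sets with $0<V<1$, and that every minimizer is a centered ball. We will use the inequality

$$M(S)-M_0(R)=\int(\|x\|^2-R^2)(\mathbf 1_S-\mathbf 1_{B_R})\,d\mu\ge0,\tag{16}$$

in which equality holds only for $S=B_R$.

*Step 1: existence.* If the infimum is zero, balls attain it. Suppose that it is negative. By (16), $\mathcal F(S)\ge-2RP_0(R)$, and $RP_0(R)\to0$ as $R\to0$ or $R\to\infty$. Along a minimizing sequence, the radii therefore eventually stay in a compact subset of $(0,\infty)$, and $P\le P_0(R)$ is bounded.

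By compactness for sets of locally bounded perimeter, a subsequence of the indicators converges in $L^1(\mu)$. Under this convergence $V$, $M$ and $R$ are continuous and $P$ is lower semicontinuous. The limit is thus a minimizer.

Now let $S$ be any minimizer, and write $V,M,P,R$ for its values. Put $p=P/P_0(R)$, which is positive because $0<V<1$. Since $\mathcal F(S)\le0$, inequality (16) gives $p\le1$, and $p=1$ forces $S=B_R$. We assume from now on that

$$0<p<1$$

and derive a contradiction.

*Step 2: regularity.* Let $S'$ differ from $S$ only inside a sufficiently small ball. The changes in $R$ and $M$ are at most a constant times $\mu(S\triangle S')$. Minimality then gives

$$P(S)\le P(S')+C\mu(S\triangle S'),$$

with $C$ locally uniform in the center of the ball.

We use the following known consequences of this inequality; see Tamanini (1984, Theorem 1.9) and, for the reduction from the Gaussian weight, the proof of Proposition 2 in Barchiesi *et al* (2017). For a suitable representative of $S$:

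- $\Sigma=\partial^*S$ is a $C^{1,\beta}$ hypersurface for $\beta<1/2$, and is relatively open in $\partial S$;
- the closed set $\partial S\setminus\Sigma$ is empty for $d<8$, and has Hausdorff dimension at most $d-8$ otherwise;
- the area of $\Sigma$ in a ball of small radius $r$ is at most $Cr^{d-1}$, locally uniformly in the center.

Let $\nu$ be the outer normal and $d\sigma=\phi\,d\mathcal H^{d-1}$ on $\Sigma$. Dots will denote derivatives along a compactly supported deformation of $S$. From (7) and (8),

$$\dot V=P_0\dot R,\qquad \dot{\mathcal F}=2\dot RP+2R\dot P+\dot M-(2d-R^2)\dot V.\tag{17}$$

At $S$ this reads $\dot{\mathcal F}=2R\dot P+\dot M-\Lambda\dot V$, where $\Lambda=2d-R^2-2p$. As the first variation vanishes, the mean curvature $H=\operatorname{div}_\Sigma\nu$ satisfies

$$2Rh+\|x\|^2=\Lambda,\qquad h:=H-x\cdot\nu,\tag{18}$$

in the weak sense. By Schauder theory, $\Sigma$ is smooth and (18) holds pointwise. Let $\kappa_1,\dots,\kappa_{d-1}$ be the principal curvatures, so that $H=\sum\kappa_i$, and put $|A|^2=\sum\kappa_i^2$.

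*Step 3: second variation.* For $\omega\in C_c^\infty(\Sigma)$, move each $x\in\Sigma$ to $x+s\omega(x)\nu(x)$. No volume constraint is imposed, since $R$ varies with the set. The area element is multiplied by

$$1+s\omega H+\tfrac12s^2\{\|\nabla_\Sigma\omega\|^2+\omega^2(H^2-|A|^2)\}+O(s^3),$$

and $\phi$ is multiplied by $\exp(-s\omega\,x\cdot\nu-s^2\omega^2/2)$. At $s=0$ we therefore have

$$\begin{aligned}
\dot V&=\int\omega\,d\sigma,&\ddot V&=\int\omega^2h\,d\sigma,\\
\dot M&=\int\omega\|x\|^2d\sigma,&\ddot M&=\int\omega^2(\|x\|^2h+2x\cdot\nu)\,d\sigma,\\
\dot P&=\int\omega h\,d\sigma,&\ddot P&=\int\big\{\|\nabla_\Sigma\omega\|^2+\omega^2(h^2-|A|^2-1)\big\}d\sigma.
\end{aligned}$$

Differentiating (17) and using $\ddot V=P_0(\ddot R+h_0\dot R^2)$ gives

$$\ddot{\mathcal F}=2R\ddot P+\ddot M-\Lambda\ddot V+4\dot R\dot P+2\dot R^2(RP_0-h_0P).$$

In the first three terms, the contribution $\omega^2h\,(2Rh+\|x\|^2-\Lambda)$ vanishes by (18). The condition $\ddot{\mathcal F}\ge0$ thus becomes

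$$2\int\omega^2\big(R|A|^2+R-x\cdot\nu\big)d\sigma\le2R\int\|\nabla_\Sigma\omega\|^2d\sigma+4\dot R\int\omega h\,d\sigma+2\dot R^2(RP_0-h_0P),\tag{19}$$

where $\dot R=P_0^{-1}\int\omega\,d\sigma$. By approximation, (19) also holds for Lipschitz $\omega$ with compact support in $\Sigma$.

*Step 4: the choice $\omega=1$ is allowed.* For each integer $n$, cover the compact set $(\partial S\setminus\Sigma)\cap\bar B_{n+1}$ by finitely many open balls, with centers $x_i$ in that set and radii $r_i\le1/n$. If the set is empty, use no balls. By the dimension bound, $\sum r_i^{d-3}$ can be made as small as we wish. Define

$$\omega_n(x)=\min\Big\{1,\ (n+1-\|x\|)_+,\ \min_i\big(\|x-x_i\|/r_i-1\big)_+\Big\}.$$

Then $\omega_n$ is Lipschitz with compact support in $\Sigma$, $0\le\omega_n\le1$, and $\omega_n\to1$ pointwise on $\Sigma$. By the area bound,

$$\int\|\nabla_\Sigma\omega_n\|^2d\sigma\le\sigma(\|x\|\ge n)+C_n\sum_ir_i^{d-3},$$

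where $C_n$ does not depend on the cover. We choose the covers so that the right side tends to zero.

With $\omega=\omega_n$, the right side of (19) is bounded above uniformly in $n$, because $0\le\dot R\le p$ and $h\le|\Lambda|/(2R)$. Moreover, (18) gives

$$|A|^2\ge\frac{H^2}{d-1}\ge c_1\|x\|^4-C$$

for some $c_1>0$. The bracket on the left of (19) is therefore at least $R|A|^2/2-C'$. Since $\sigma$ is finite, Fatou's lemma shows that $|A|^2$ is $\sigma$-integrable, and hence so is $\|x\|^4$. Dominated convergence now gives (19) with $\omega=1$ and $\dot R=p$.

*Step 5: conclusion.* Since $\|x\|$ is $\sigma$-integrable, the divergence theorem applies to the field $x\phi$ on $S$. Define $b$ by

$$RP(1-b)=\int x\cdot\nu\,d\sigma=dV-M.$$

Lemma 3 gives $b\ge0$. By (7) and (8),

$$\mathcal F(S)=2RP+M-dV-RP_0=RP_0\{p(1+b)-1\}.$$

As $\mathcal F(S)\le0$, we get

$$pb\le1-p.\tag{20}$$

Substituting $\omega=1$, $\dot R=p$, $pP_0=P$ and $h_0=(d-1)/R-R$ in (19) gives

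$$2R\int|A|^2d\sigma+2RPb\le4p\int H\,d\sigma-4pRP(1-b)+2pRP-\frac{2p^2(d-1)P}{R}+2p^2RP.$$

Dividing by $2R$ and completing the square, we obtain

$$\int\sum_{i=1}^{d-1}\Big(\kappa_i-\frac pR\Big)^2d\sigma\le P\,\{(2p-1)b-p(1-p)\}.\tag{21}$$

If $b=0$, the right side of (21) is negative. If $b>0$, then $2p-1<p^2$ and (20) give

$$(2p-1)b<p^2b\le p(1-p),$$

so the right side is again negative. The left side is nonnegative, which is a contradiction. Hence $p=1$ and $S$ is a centered ball. ∎
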